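\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\first}{\mathrm{first}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\shape}{\mathrm{shape}}
\newcommand{\block}{\mathrm{block}}
\newcommand{\body}{\mathrm{body}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ser}[1]{\llbracket #1\rrbracket}
\newcommand{\Match}{\textsc{Match}}
\newcommand{\Strip}{\textsc{Strip}}
\newcommand{\Same}{\textsc{Same}}
\newcommand{\Split}{\textsc{Split}}

\title{Polynomial-Time Equivalence for Strongly Deterministic Schemas and LL(1) Grammars with Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schema languages let a few digits stand for exponentially many repetitions. Equivalence of regular expressions with such counters is EXPSPACE-complete. For strongly deterministic expressions, the best published bound that we know is PSPACE. We give a polynomial-time algorithm for this class, with nested counters written in binary. The algorithm also applies to recursive grammars with counters, provided that one letter of lookahead settles every choice, including the choice to repeat a counted expression. It therefore decides in polynomial time the equivalence of XML schemas with strongly deterministic content models, and the equivalence of LL(1) grammars with $\eps$-rules. Strong determinism is stricter than the determinism rule of XML Schema. The polynomial bound does not cover counted content models that obey only that rule, nor does it cover interleaving.
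\end{abstract}

\section{Introduction}

An XML schema prescribes the children of an element by a regular expression. The attributes \emph{minOccurs} and \emph{maxOccurs} allow any part of this expression to be repeated a stated number of times. When a schema is rewritten or generated by a tool, one wants to know whether it still accepts the same documents.

The question is already delicate for strings. Write $E^{l,u}$ for between $l$ and $u$ repetitions of $E$, and $E^k$ for $E^{k,k}$. With $k=2^{40}$, the two expressions
\[
\bigl(a\,b^*(c\,b^*)^*\bigr)^{6k}
\qquad\text{and}\qquad
\Bigl(\bigl(a\,c^*(b\,c^*)^*\bigr)^{3k}\Bigr)^{2}
\]
describe the words that start with $a$ and contain exactly $6k$ occurrences of $a$. Their counters are nested differently and their loops do not correspond. Any automaton for this language has at least $6k$ states.

B\'arcenas, Genev\`es, Laya\"ida and Schmitt \cite{BGLS10} proposed a tree logic for reasoning about occurrence constraints in schemas and queries without expanding them, with an exponential-time decision procedure. They stress that counting tends to make decision problems harder. For unrestricted expressions it does: equivalence becomes EXPSPACE-complete \cite{MS72,GMN09}. Schemas, however, are required to be deterministic, and deterministic schemas without counters can be compared in polynomial time \cite{MNS09}. This leaves the question of whether counting makes the equivalence of deterministic schemas intractable.

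With counters, there are two notions of determinism \cite{GGM12}. An expression is \emph{weakly} deterministic if, as a word is read, the next letter determines the position of the expression that matches it. This is the rule of XML Schema. It is \emph{strongly} deterministic if the next letter also determines which iterations end and which begin. Both expressions above are strongly deterministic, while $(a^{2,3}+b)^{0,k}$ is only weakly deterministic. Gelade, Gyssens and Martens \cite{GGM12} showed that equivalence of strongly deterministic expressions is in PSPACE. Testing the two inclusions separately is unlikely to give a polynomial bound, because inclusion is coNP-hard (Section~\ref{sec:content}).

\paragraph{Contribution and Outline}
Section~\ref{sec:grammars} defines \emph{deterministic counting grammars}. These are mutually recursive definitions by expressions with counters, subject to the local conditions of strong determinism. Section~\ref{sec:algo} proves the following result.

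\begin{theorem}\label{thm:main}
Equivalence of deterministic counting grammars is decidable in polynomial time. The alphabet is part of the input, and counters may be nested and written in binary.
\end{theorem}

Section~\ref{sec:xml} derives polynomial bounds for strongly deterministic expressions, for schemas built from them, and for LL(1) grammars. Equivalence of LL(1) grammars has been known to be decidable since 1970 \cite{RS70}, but we know of an earlier polynomial bound only in the absence of $\eps$-rules \cite{HJM96}. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} states what remains open.

\section{Counting Grammars}\label{sec:grammars}

We fix some notation for languages, define the grammars, and then represent their residual languages by stacks.

\subsection{Languages}

Let $\Sigma$ be a finite ordered alphabet. A \emph{language} is a nonempty subset of $\Sigma^*$. It is \emph{nullable} if it contains $\eps$, and \emph{solid} otherwise. We write $\first(L)$ for the set of initial letters of words of $L$. If $u$ is a prefix of a word of $L$, the derivative of $L$ by $u$ is $L/u=\{v\mid uv\in L\}$. The letters that can extend a complete word form the set
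\[
\ext(L)=\bigcup_{u\in L}\first(L/u).
\]
In particular $\first(L)\subseteq\ext(L)$ when $L$ is nullable. The datum $\shape(L)$ consists of $\first(L)$ and a bit telling whether $L$ is nullable.

The \emph{norm} $\norm L$ is the least length of a word of $L$. The \emph{canonical word} of $L$ is its lexicographically least word of that length. If $L$ is solid, the first letter of this word is its \emph{canonical letter}. The other letters of $\first(L)$ are its \emph{side letters}. If $L$ is nullable, all letters of $\first(L)$ are side letters. For a set $A$ of side letters, $L-A$ is obtained by deleting from $L$ the words that start with a letter of $A$. It has the same canonical word as $L$.

A product $XY$ is \emph{deterministic} if $\ext(X)\cap\first(Y)=\emptyset$.

\begin{lemma}\label{lem:product}
\begin{enumerate}
\item[(a)] Let $XY$ be deterministic. Each of its words factors in only one way. If $a\in\first(X)$, then $(XY)/a=(X/a)Y$, and this product is deterministic. For any other $a\in\first(XY)$ we have $(XY)/a=Y/a$.
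\item[(b)] The products $XY$ and $(XY)W$ are both deterministic if and only if $YW$ and $X(YW)$ are.
\end{enumerate}
\end{lemma}

\begin{proof}
If $uv=u'v'$ are two factorizations and $u$ is a proper prefix of $u'$, the letter after $u$ lies in $\ext(X)\cap\first(Y)$. The rest of (a) follows from the definition and from $\ext(X/a)\subseteq\ext(X)$.

By (a), when $XY$ is deterministic, $\ext(XY)$ equals $\ext(Y)$ if $Y$ is solid and $\ext(X)\cup\ext(Y)$ otherwise. So both sides of (b) say that $XY$ and $YW$ are deterministic, and that $\ext(X)\cap\first(W)=\emptyset$ if $Y$ is nullable.
\end{proof}

From now on we regroup deterministic products without comment.

\subsection{Syntax and Semantics of Grammars}

Expressions are given by
\[
E ::= \eps \mid a \mid X \mid E+E \mid EE \mid E^{l,u},
\]
where $a\in\Sigma$ and $X$ is a name. The bounds are written in binary and satisfy $0\le l\le u$, $l<\infty$ and $1\le u\le\infty$. The star $E^*$ abbreviates $E^{0,\infty}$. A \emph{counting grammar} consists of one definition $X:=E_X$ for each name, and of a start name. Its semantics is the least solution of these equations. Names that denote the empty set can be found and removed in polynomial time, so we assume that there are none. We identify an expression with its language when no confusion can arise. Two grammars are \emph{equivalent} if their start names denote the same language.

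\subsection{Restriction over Grammars}

A counting grammar is \emph{deterministic} if its subexpressions satisfy three conditions.
\begin{enumerate}
\item[(D1)] In $E+F$, the sets $\first(E)$ and $\first(F)$ are disjoint.
\item[(D2)] In $EF$, the sets $\ext(E)$ and $\first(F)$ are disjoint.
\item[(D3)] In $E^{l,u}$ with $u\ge2$ and $E\ne\{\eps\}$, the sets $\ext(E\setminus\{\eps\})$ and $\first(E)$ are disjoint.
\end{enumerate}
The last condition says that a letter cannot both continue a complete iteration and start a new one. Recursion is not otherwise restricted, so the languages need not be regular. All grammars in the rest of this section and in the next are deterministic.

\subsection{Stacks}

A \emph{symbol} denotes a language different from $\{\eps\}$. There are finitely many \emph{ordinary} symbols. There are also \emph{ranges} $B^{0,j}$, where $B$ is a solid ordinary symbol and $1\le j<\infty$. A range is \emph{long} if $j\ge2$, and we use long ranges only when $\ext(B)\cap\first(B)=\emptyset$.

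A \emph{stack} is a sequence $Z_1\cdots Z_r$ of symbols such that every product $Z_i(Z_{i+1}\cdots Z_r)$ is deterministic. It denotes the product of their languages. The notation $B^{0,0}$ stands for the empty stack.

\begin{lemma}\label{lem:table}
From a deterministic counting grammar one can compute in polynomial time a set of ordinary symbols that includes all names not denoting $\{\eps\}$, together with their shapes and norms. One can also compute a table that gives a stack for $Z/a$, for every ordinary symbol $Z$ and every $a\in\first(Z)$.
\end{lemma}

\begin{proof}
Nullability and first letters are computed by the usual iteration. Replace every subexpression that denotes $\{\eps\}$ by $\eps$. For each counter $E^{l,u}$, introduce a symbol $B$ for $E\setminus\{\eps\}$, reset $l$ to $0$ if $E$ is nullable, and replace the counter by $B^l\,B^{0,u-l}$. Define $B^l$ by repeated squaring, with logarithmically many new names. The new products are deterministic by (D3). The ordinary symbols are all the resulting subexpressions, except $\eps$ and the finite ranges. Norms have polynomially many digits and are computed as for context-free grammars.

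The table is computed by descent. We put $a/a=\eps$, $X/a=E_X/a$ and $B/a=E/a$. In a sum we enter the summand that can start with $a$. We put $(EF)/a=(E/a)F$ if $a\in\first(E)$, and $(EF)/a=F/a$ otherwise. For $1\le j\le\infty$ we put
\begin{equation}\label{eq:range}
B^{0,j}/a=(B/a)\,B^{0,j-1}.
\end{equation}
By (D1) and (D2), every parse of a word that starts with $a$ follows this descent to reach its first letter. Since a finite parse exists, the descent visits no subexpression twice. Each step adds at most one symbol. The result is a stack by Lemma~\ref{lem:product}.
\end{proof}

Let $N$ bound the size of $\Sigma$, the number of ordinary symbols, the number of ranges in the table, and the length of each table entry. It is polynomial in the size of the grammar.

If $\alpha$ is a stack and $a\in\first(\alpha)$, we can write $\alpha=PZ\alpha'$ in exactly one way with $P$ nullable and $a\in\first(Z)$. We call $Z$ the \emph{owner} of $a$. The derivative $\alpha/a$ is represented by the stack $(Z/a)\alpha'$, where $Z/a$ comes from the table or from~\eqref{eq:range}. A \emph{canonical step} is a derivative by the canonical letter. This letter is owned by the first solid symbol of the stack, and hence never by a range. For $0\le i\le\norm\alpha$, we write $\alpha_i$ for the stack reached from $\alpha$ by $i$ canonical steps.

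\section{Equivalence Algorithm}\label{sec:algo}

We apply Lemma~\ref{lem:table} to the disjoint union of the two grammars. The task is then to decide whether two stacks, each of length at most one, denote the same language.

\subsection{Overview}

The algorithm of Hopcroft and Karp \cite{HK71} merges two states of an automaton, and then merges whatever else must be equal if these are. Here there are too many states for that, so we merge \emph{edges}. An edge is the part of a stack that is used when a side letter is read. Two stacks are compared along their canonical words, and the edges that leave these words at the same place are merged. The words may be exponentially long, but they have short descriptions.

A merge claims that two edges have the same effect, whatever lies below them on the stack. We make this precise by turning languages into invertible power series. The effect of an edge is the ratio of the series after it to the series before it. Each claim is checked by further comparisons of stacks.

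Two things could produce exponentially many edges. First, an edge includes the nullable symbols that are skipped before its letter is read, and repeated derivatives keep forming new sequences of such symbols. The procedure \Split{} avoids forming them. Second, a range can be decremented exponentially often. We will see that two long ranges can only be aligned if they are equal, and that a long range aligned with any other symbol has its bound determined by that symbol.

\subsection{Preliminaries}

\paragraph{Edges and traces}
Let $a$ be a side letter of a stack $\alpha=PZ\alpha'$, with owner $Z$. The \emph{edge} of $\alpha$ for $a$ is the triple $(P,Z,a)$. We call $P$ its \emph{prefix} and $Z$ its owner. The word $\block(\alpha)$ has one slot for each letter of $\Sigma$. The slot of a side letter holds its edge, the slot of the canonical letter holds a mark $\bullet$, and the other slots are blank. The \emph{trace} of $\alpha$ is the word
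\[
\block(\alpha_0)\,\block(\alpha_1)\cdots\block(\alpha_{\norm\alpha}).
\]
A \emph{straight-line program} is an acyclic context-free grammar with one rule per nonterminal. It generates a single word.

\begin{lemma}\label{lem:trace}
Let $\alpha$ be a stack of length $\ell$. Every $\alpha_m$ has length at most $\ell+N^2$ and can be computed in polynomial time, with $m$ in binary. The trace of $\alpha$ has at most $\ell+1+N^2$ distinct blocks, and a straight-line program for it can be computed in polynomial time.
\end{lemma}

\begin{proof}
For $m>0$, write $\alpha=\alpha'H\alpha''$ with $\norm{\alpha'}<m\le\norm{\alpha'H}$, and let $c$ be the canonical letter of the solid symbol $H$. Then $\alpha_m=(H/c)_{m-\norm{\alpha'}-1}\,\alpha''$. All symbols of $H/c$ have smaller norm than $H$, so this recursion has depth at most $N$.

For a solid symbol $H$, let $\tail(H)$ be the nullable stack $H_{\norm H}$, and let $\body(H)$ be the trace of $H/c$ without its last block. A block depends only on the part of the stack that ends with the first solid symbol. Write $\alpha=P_0H_1P_1\cdots H_rP_r$, with solid symbols $H_i$ and nullable stacks $P_i$. If $r=0$, the trace is a single block. Otherwise it is
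\[
\block(P_0H_1)\,\body(H_1)\,\block(\tail(H_1)P_1H_2)\cdots\body(H_r)\,\block(\tail(H_r)P_r).
\]
The same formula expresses each $\body(H)$ by at most $N$ blocks and by bodies of symbols of smaller norm.
\end{proof}

\paragraph{Series}
The \emph{weight} of a word $a_1\cdots a_n$ of $L$ is the number of indices $i$ for which $a_i$ is a side letter of $L/a_1\cdots a_{i-1}$. Between two such indices the word follows a prefix of a canonical word, so there are finitely many words of each weight. Let $G$ be the free group on $\Sigma$, and let $t$ be a variable that commutes with all letters. We define
\[
\ser L=\sum_{w\in L}t^{\mathrm{weight}(w)}\,w\ \in\ \mathbb Z[G][[t]].
\]
The series are used only in the proofs.

\begin{lemma}\label{lem:series}
\begin{enumerate}
\item[(a)] The series $\ser L$ is invertible and determines $L$.
\item[(b)] If $XY$ is deterministic, then $\ser{XY}=\ser X\ser Y$. Hence a common left or right factor can be cancelled from an equality of deterministic products.
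\item[(c)] For every set $A$ of side letters of $L$,
\[
\ser L=\ser{L-A}+t\sum_{a\in A}a\ser{L/a}.
\]
If $A$ contains all side letters, then $\ser{L-A}$ is $1$ when $L$ is nullable, and $c\ser{L/c}$ when $L$ has canonical letter $c$.
\item[(d)] Let $k\ge1$. If $\shape(L)=\shape(L')$ and $\ser{L/a}\equiv\ser{L'/a}$ modulo $t^k$ for all $a\in\first(L)$, then $\ser L\equiv\ser{L'}$ modulo $t^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constant term of $\ser L$ is the canonical word, which is invertible in $\mathbb Z[G]$. This gives (a).

For (b), the canonical word of a product is the product of the canonical words. So in a deterministic product $X'Y$, a letter of $\first(X')$ is a side letter of $X'Y$ exactly when it is one of $X'$. If $X'$ is nullable, a letter of $\first(Y)$ is a side letter of $X'Y$ exactly when it is one of $Y$. Applied to the derivatives $X'$ of $X$, this shows that weights add. Factorizations are unique by Lemma~\ref{lem:product}.

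Statement (c) sorts the words of $L$ by their first letter. In (d), the constant terms show that corresponding derivatives have the same canonical word. So $L$ and $L'$ have the same side letters, and (c) applies.
\end{proof}

The \emph{ratio} of an edge $e=(P,Z,a)$ is
\[
\theta(e)=\ser{Z/a}\,\ser{PZ}^{-1}.
\]
If $e$ is an edge of $\alpha$, Lemma~\ref{lem:series}(b) gives $\ser{\alpha/a}=\theta(e)\ser\alpha$.

\subsection{The Algorithm}

The algorithm maintains a partition of the edges, initially into singletons, and a worklist of pairs of edges, initially empty. When a requirement below fails, the whole algorithm rejects.

\begin{description}
\item[$\Match(\alpha,\beta)$.] Let $m=\min(\norm\alpha,\norm\beta)$ and $A=\first(\alpha_m)\cap\first(\beta_m)$. Compare the two traces slot by slot, on the blocks numbered $0$ to $m-1$ and on the slots of block $m$ whose letters are in $A$. Require that two compared slots be both blank, both marked, or both edges. Whenever they hold edges of different classes, merge the classes and add the two edges, as a pair, to the worklist. Return the \emph{remainders} $(\alpha_m-A,\ \beta_m-A)$.

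\item[$\Strip(\alpha,\beta)$.] Let $(U,U')=\Match(\alpha,\beta)$. Require $U=\{\eps\}$, and return $U'$.

\item[$\Same(\alpha,\beta)$.] Require $\Strip(\alpha,\beta)=\{\eps\}$.
\end{description}

A remainder $\alpha_m-A$ is stored as a stack and a set of letters. Its shape is easy to read off, and its derivative by a letter $b$ is the stack $\alpha_m/b$.

The next procedure checks the equation $\alpha I=\beta$ without passing $\alpha I$ or $I$ to \Match. Here $I$ is a stack whose symbols are all nullable, except possibly the last.

\begin{description}
\item[$\Split(\alpha,I,\beta)$.] Let $Q=\Strip(\alpha,\beta)$, and require $\shape(Q)=\shape(I)$. For each $c\in\first(I)$, write $I=I'YJ$, where $Y$ owns $c$, and do the following.
\begin{enumerate}
\item Let $Q_c=\Strip(Y/c,\ Q/c)$, and require $\shape(Q_c)=\shape(J)$.
\item For each $d\in\first(J)$, call $\Same(Q_c/d,\ Q/d)$.
\end{enumerate}
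\end{description}

The derivative $Q/d$ is defined because $\first(J)\subseteq\first(I)$.

The algorithm first calls \Same{} on the two start stacks. As long as the worklist is not empty, it removes a pair $(P,Z,a)$, $(P',Z',a)$ and applies one of two rules. It accepts when the worklist is empty.

\begin{description}
\item[Range rule.] This rule applies when $Z=B^{0,j}$ and $Z'=C^{0,j'}$ are both long ranges. Require $j=j'$ and $\first(B)=\first(C)$. Call $\Same(P,P')$, and call $\Same(B/c,\ C/c)$ for each $c\in\first(B)$.

\item[General rule.] This rule applies in all other cases.
\begin{enumerate}
\item If one owner is a long range $B^{0,j}$ and the other is $H$, record $j$ under the key $(B,H,a)$. Require that no different value be recorded under this key.
\item Let $(U,U')=\Match(PZ,\ P'Z')$ and $(V,V')=\Match(Z/a,\ Z'/a)$.
\item Require $\shape(U)=\shape(V)$, and treat each $b\in\first(U)$ as follows. If $\min(\norm Z,\norm{Z'})=0$ and $b\in\first(P)$, write $PZ=P_0WI$, where $W$ owns $b$, and call $\Split(W/b,\ I,\ V/b)$. Otherwise call $\Same(U/b,\ V/b)$.
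\item Repeat step 3 with primed and unprimed data exchanged.
\end{enumerate}
\end{description}

Both cases of step 3 check that $U/b=V/b$, because in the first case $U/b=(W/b)I$.

As an example, take $K=a^*$, $S=(ba^*)^*$, $M=b^*$ and $T=(ab^*)^*$, so that
\[
K/a=K,\qquad S/b=KS,\qquad M/b=M,\qquad T/a=MT.
\]
The call $\Same(KS,MT)$ merges $(\eps,K,a)$ with $(M,T,a)$, and $(K,S,b)$ with $(\eps,M,b)$. For the first pair, both calls of step 2 are $\Match(K,MT)$, and they return $(\{\eps\},\ MT-\{a\})$. The letter $b$ is owned by the prefix $M$, so step 4 calls $\Split(M,T,MT)$, which compares only identical edges. The second pair is symmetric. No requirement fails and nothing more is merged.

\subsection{Termination}

\begin{lemma}\label{lem:edges}
The number of distinct edges in the traces of all arguments of \Match{} is bounded by a polynomial in $N$. All these arguments have length $O(N^2)$.
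\end{lemma}

\begin{proof}
Call a stack \emph{basic} if it is a single ordinary symbol, or if it is passed to \Match{} other than as one of the stacks $P$, $P'$, $PZ$, $P'Z'$ of the two rules.

Every edge that we meet occurs in the trace of a basic stack. Indeed, suppose that $(P,Z,a)$ occurs in some block. The edges of $\block(P)$ and $\block(PZ)$ then occur in that same block. The trace of $P$ has no other block. The trace of $PZ$ has other blocks only if $Z$ is solid, and these are blocks of the trace of the ordinary symbol $Z$. The claim follows by induction on the run.

Apart from single symbols and the start stacks, and up to the symmetry of step 4, the basic stacks are
\[
B/c,\quad Z/a,\quad U/b,\quad V/b,\quad W/b,\quad Y/c,\quad Q/c,\quad Q/d,\quad Q_c/d.
\]
When $U/b$ is passed to \Match, it equals $Z_m/b$ with $m=\min(\norm Z,\norm{Z'})$. Inspection of the list now shows two facts.
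\begin{enumerate}
\item[(i)] Each of these stacks is obtained from one symbol by at most four derivatives by letters, interleaved with runs of canonical steps.
\item[(ii)] Each is determined by its place in the list, by at most four symbols ($B$, or $Z,Z',W,Y$), and by at most four letters ($a,b,c,d$).
\end{enumerate}
In particular, no basic stack depends on the whole of $P$, $P'$ or $I$.

It remains to bound the number of symbols in (ii). Call a range $B^{0,j}$ \emph{fresh} if the table contains some $B^{0,k}$ with $k-4\le j\le k$. A range is decremented only when it owns the letter that is read, and this never happens in a canonical step. If we start from a single range, its decremented copy stays at the end of the stack until it is exhausted. So by (i), in a basic stack and along its canonical word, every symbol but the last is ordinary or fresh. Hence the symbols in prefixes of edges are ordinary or fresh, and there are at most $6N$ of them.

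An owner that reaches step 2 of the general rule is ordinary, or is of the form $B^{0,1}$, or has its bound recorded under one of at most $2N^3$ keys. The symbols $W$ and $Y$ belong to a prefix or are such owners. By (ii), there are therefore polynomially many basic stacks. By (i) and Lemma~\ref{lem:trace}, each has length $O(N^2)$, as do the stacks along its canonical word, and its trace contains $O(N^3)$ distinct edges.
\end{proof}

A pair enters the worklist only when two classes are merged. The algorithm thus applies polynomially many rules and stops.

\subsection{Soundness}

Consider an accepting run. For $k\ge0$, let $(\mathrm H_k)$ be the statement that any two edges in the same class of the final partition have congruent ratios modulo $t^k$. The statement $(\mathrm H_0)$ is trivial. The main point is that each comparison gains a factor $t$.

\begin{lemma}\label{lem:gain}
Assume $(\mathrm H_k)$. The following congruences hold modulo $t^{k+1}$ for the calls made during the run.
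\begin{enumerate}
\item[(a)] If $\Match(\alpha,\beta)$ returns $(U,U')$, then $\ser\alpha^{-1}\ser\beta\equiv\ser U^{-1}\ser{U'}$.
\item[(b)] If $\Strip(\alpha,\beta)$ returns $Q$, then $\ser\beta\equiv\ser\alpha\ser Q$. If $\Same(\alpha,\beta)$ is called, then $\ser\alpha\equiv\ser\beta$.
\item[(c)] If $\Split(\alpha,I,\beta)$ is called, then $\ser\beta\equiv\ser\alpha\ser I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m$ and $A$ be as in \Match. Let $c_i$ be the canonical letter of $\alpha_i$, and let $e_{i,a}$ be its edge for a side letter $a$. Lemma~\ref{lem:series}(c) gives
\begin{align*}
\ser{\alpha_{i+1}}&=c_i^{-1}\Bigl(1-t\sum_{a}a\,\theta(e_{i,a})\Bigr)\ser{\alpha_i}\qquad(0\le i<m),\\
\ser U&=\Bigl(1-t\sum_{a\in A}a\,\theta(e_{m,a})\Bigr)\ser{\alpha_m},
\end{align*}
where the first sum is over all side letters of $\alpha_i$. So $\ser U=\Phi\ser\alpha$, where $\Phi$ is the product of these invertible factors. In the same way $\ser{U'}=\Phi'\ser\beta$. Since the call succeeded, the two products use the same letters, and corresponding edges are in the same class. Every ratio occurs multiplied by $t$, so $(\mathrm H_k)$ gives $\Phi\equiv\Phi'$ modulo $t^{k+1}$. This proves (a), and (b) is a special case.

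(c) By (b), it suffices to show that $\ser Q\equiv\ser I$. The shapes agree, so by Lemma~\ref{lem:series}(d) it suffices to show that $\ser{Q/c}\equiv\ser{I/c}$ for all $c\in\first(I)$. Write $I=I'YJ$, where $Y$ owns $c$, and use induction on the length of $J$. Each $d\in\first(J)$ is owned in $I$ by a symbol of $J$. Thus (b) and the induction hypothesis give
\[
\ser{Q_c/d}\equiv\ser{Q/d}\equiv\ser{I/d}=\ser{J/d}.
\]
Since $Q_c$ and $J$ have the same shape, $\ser{Q_c}\equiv\ser J$. Using (b) again,
\[
\ser{Q/c}\equiv\ser{Y/c}\ser{Q_c}\equiv\ser{Y/c}\ser J=\ser{I/c}.\qedhere
\]
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If the algorithm accepts, the two grammars are equivalent.
\end{theorem}

\begin{proof}
We show that $(\mathrm H_k)$ implies $(\mathrm H_{k+1})$. The final partition is generated by the pairs that went through the worklist. So it suffices to consider one such pair $e=(P,Z,a)$, $e'=(P',Z',a)$. All congruences are modulo $t^{k+1}$.

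Suppose that the range rule was applied. Lemma~\ref{lem:gain} gives $\ser P\equiv\ser{P'}$ and $\ser{B/c}\equiv\ser{C/c}$ for all $c$. For $i\ge1$ we have
\[
\ser{B^{0,i}}=1+t\sum_{c\in\first(B)}c\,\ser{B/c}\ser{B^{0,i-1}},
\]
and likewise for $C$. By induction $\ser{B^{0,i}}\equiv\ser{C^{0,i}}$ for all $i$. Since $j=j'$, we get $\theta(e)\equiv\theta(e')$.

Suppose that the general rule was applied. By Lemma~\ref{lem:gain}(b) and (c), step 3 gives $\ser{U/b}\equiv\ser{V/b}$ for all $b$, and hence $\ser U\equiv\ser V$. Step 4 gives $\ser{U'}\equiv\ser{V'}$. By Lemma~\ref{lem:gain}(a),
\[
\ser{PZ}^{-1}\ser{P'Z'}\equiv\ser U^{-1}\ser{U'}\equiv\ser V^{-1}\ser{V'}\equiv\ser{Z/a}^{-1}\ser{Z'/a}.
\]
Multiplying by $\ser{Z/a}$ on the left and by $\ser{P'Z'}^{-1}$ on the right yields $\theta(e)\equiv\theta(e')$.

Thus $(\mathrm H_k)$ holds for every $k$. By Lemma~\ref{lem:gain}(b), the start stacks have the same series, and so the same language.
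\end{proof}

\subsection{Completeness}

Two languages $X$ and $X'$ are \emph{compatible through} languages $(\gamma,\delta)$ if $X\gamma=X'\delta$ and both products are deterministic. Two edges $(P,Z,a)$ and $(P',Z',a)$ are compatible if $PZ$ and $P'Z'$ are. We will show that, on equivalent grammars, the algorithm only meets compatible pairs. All equalities in this subsection are equalities of languages.

\begin{lemma}\label{lem:unique}
Given $\gamma$ and $\delta$, at most one pair $(U,U')$ is compatible through $(\gamma,\delta)$ and satisfies $\first(U)\cap\first(U')=\emptyset$.
\end{lemma}

\begin{proof}
The languages $U$ and $U'$ cannot both be solid, because they would then have the same nonempty set of first letters. If $\norm\gamma>\norm\delta$, then $U'$ is solid. So $\first(U)\subseteq\first(U'\delta)=\first(U')$, which forces $U=\{\eps\}$. Then $U'$ is determined by cancellation. The case $\norm\gamma<\norm\delta$ is symmetric.

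If $\norm\gamma=\norm\delta$, both $U$ and $U'$ are nullable. The disjoint unions $\first(U)\cup\first(\gamma)$ and $\first(U')\cup\first(\delta)$ are then equal, so $\first(U)=\first(\delta)\setminus\first(\gamma)$. For each letter $b$ of this set, $(U/b)\gamma=\delta/b$ determines $U/b$ by cancellation. So $U$ is determined, and likewise $U'$.
\end{proof}

\begin{lemma}\label{lem:calls}
Each of the following calls succeeds and adds only compatible pairs of edges to the worklist.
\begin{enumerate}
\item[(a)] $\Match(\alpha,\beta)$, if $\alpha$ and $\beta$ are compatible through $(\gamma,\delta)$. It returns the pair of Lemma~\ref{lem:unique}.
\item[(b)] $\Strip(\alpha,\beta)$, if $\beta$ equals a deterministic product $\alpha\gamma$. It returns $\gamma$. In particular, $\Same(\alpha,\beta)$ succeeds if $\alpha=\beta$.
\item[(c)] $\Split(\alpha,I,\beta)$, if $\alpha I$ is a stack and $\alpha I=\beta$.
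\end{enumerate}
\end{lemma}

\begin{proof}
(a) We show by induction that $\alpha_i$ and $\beta_i$ are compatible through $(\gamma,\delta)$ for $i\le m$. For $i<m$, both are solid. They therefore have the same first letters and the same canonical letter as $\alpha_i\gamma=\beta_i\delta$. So their slots are of the same kinds, and we may derive both sides by the canonical letter.

At $i=m$, one stack is nullable, say $\alpha_m$. If $\beta_m$ has a canonical letter, it is that of $\alpha_m\gamma$. It then lies in $\first(\gamma)$, and so not in $\first(\alpha_m)$. Thus all letters of $A$ are side letters of both stacks, and the call succeeds.

If two compared edges come from $\alpha_i=PZ\alpha'$ and $\beta_i=P'Z'\beta'$, they are compatible through $(\alpha'\gamma,\beta'\delta)$. Finally, delete from $\alpha_m\gamma=\beta_m\delta$ the words that start with a letter of $A$. This gives $(\alpha_m-A)\gamma=(\beta_m-A)\delta$. Both products are deterministic, and the two remainders have no first letter in common.

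(b) Apply (a) with $\delta=\{\eps\}$. The pair $(\{\eps\},\gamma)$ satisfies the conditions of Lemma~\ref{lem:unique}.

(c) By (b), $Q=I$. Then $Q/c=(Y/c)J$, so $Q_c=J$. Then $Q_c/d=I/d=Q/d$ for every $d\in\first(J)$. All requirements hold, and all calls are covered by (b).
\end{proof}

We next justify the treatment of long ranges. Write $R_i$ for $B^{0,i}$, where $\ext(B)\cap\first(B)=\emptyset$, and let $w$ be the canonical word of $B$. Let $i\ge1$ and let $R_iL$ be a deterministic product. Its derivative by $w^i$ is $(B/w)L$, which has no first letter in $\first(B)$. Therefore
\begin{equation}\label{eq:bound}
i=\max\{\,n\mid w^n\text{ is a prefix of a word of }R_iL\,\}.
\end{equation}
In particular, the languages $R_0,R_1,R_2,\dots$ are pairwise distinct.

\begin{lemma}\label{lem:ranges}
Let $(P,B^{0,j},a)$ and $(P',Z',a)$ be compatible edges, with $j\ge2$.
\begin{enumerate}
\item[(a)] The bound $j$ is determined by $B$, $Z'$ and $a$.
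\item[(b)] If $Z'$ is a long range $C^{0,j'}$, then $j=j'$, $B=C$ and $P=P'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $PR_j$ and $P'Z'$ be compatible through $(\gamma,\delta)$. Their derivatives $(B/a)R_{j-1}$ and $Z'/a$ are compatible through the same pair. By Lemma~\ref{lem:calls}(a), these two pairs of stacks have the same remainders $(U,U')$. We first prove that $U=\{\eps\}$.

By the first description, $U$ has the form $PR_j-A$, so it is nullable. By the second, it then has the form $TR_{j-1}-A'$, where $T$ is the nullable stack reached at the end of the canonical word of $B/a$. Suppose that $b\in\first(U)$, so that
\[
(PR_j)/b=(TR_{j-1})/b.
\]
If $b\in\first(B)$, this reads $(B/b)R_{j-1}=(B/b)R_{j-2}$. Otherwise it reads $(P/b)R_j=(T/b)R_{j-1}$. Deriving this language by its canonical word and then by $a$ gives $(B/a)R_{j-1}=(B/a)R_{j-2}$. In both cases cancellation yields $R_{j-1}=R_{j-2}$, which is false. Hence $U=\{\eps\}$ and $\gamma=U'\delta$.

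(a) Cancelling $\delta$ shows that $Z'/a$ is the deterministic product $(B/a)R_{j-1}U'$. By left cancellation, the language $R_{j-1}U'$ is determined by $B$, $Z'$ and $a$. By~\eqref{eq:bound}, so is $j$.

(b) Write $S_i$ for $C^{0,i}$. By symmetry $U'=\{\eps\}$, so $\gamma=\delta$. Cancelling this factor gives
\begin{equation}\label{eq:two}
PR_j=P'S_{j'},\qquad (B/a)R_{j-1}=(C/a)S_{j'-1}.
\end{equation}
Suppose that $c\in\first(B)\setminus\first(C)$. The first equation gives $(B/c)R_{j-1}=(P'/c)S_{j'}$. Deriving this language by its canonical word and then by $a$ gives $(B/a)R_{j-2}=(C/a)S_{j'-1}$. With the second equation, we again get $R_{j-2}=R_{j-1}$. By symmetry, we conclude that $\first(B)=\first(C)$.

In the first equation of~\eqref{eq:two}, keep only $\eps$ and the words that start with a letter of $\first(B)$. This gives $R_j=S_{j'}$, and so $P=P'$. In the second equation, derive by the canonical word and then keep only $\eps$ and the words that start in $\first(B)$. This gives $R_{j-1}=S_{j'-1}$. For each $c\in\first(B)$, we can now cancel this factor from $R_j/c=S_{j'}/c$, which gives $B/c=C/c$. Both $B$ and $C$ are solid, so $B=C$. Finally $j=j'$ by~\eqref{eq:bound}.
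\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If the two grammars are equivalent, the algorithm accepts.
\end{theorem}

\begin{proof}
We show that no requirement fails and that every pair in the worklist is compatible. This holds for the initial call by Lemma~\ref{lem:calls}(b). Now take a pair $(P,Z,a)$, $(P',Z',a)$ that is compatible through $(\gamma,\delta)$.

In the range rule, Lemma~\ref{lem:ranges}(b) shows that the requirements hold and that \Same{} is called on equal languages.

In the general rule, step 1 succeeds by Lemma~\ref{lem:ranges}(a). The stacks $Z/a$ and $Z'/a$ are also compatible through $(\gamma,\delta)$. By Lemma~\ref{lem:calls}(a), both calls of step 2 succeed, and $U=V$ and $U'=V'$. So the shapes in steps 3 and 4 agree, and the calls made there satisfy the hypotheses of Lemma~\ref{lem:calls}(b) and (c).

Since the algorithm stops, it accepts.
\end{proof}

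\subsection{Complexity}

We use the theorem of Plandowski \cite{Pla94}, also proved in \cite{HJM96}: one can decide in polynomial time whether two straight-line programs generate the same word.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm is correct by Theorems~\ref{thm:sound} and~\ref{thm:complete}. By Lemma~\ref{lem:edges}, it performs polynomially many merges and applies polynomially many rules. Each rule makes $O(N^3)$ calls to \Match, on stacks of polynomial length. Norms and bounds of ranges have polynomially many digits.

To run \Match, build straight-line programs for the two traces by Lemma~\ref{lem:trace}, and replace every edge by a name for its current class. A program for a prefix of given length is obtained in polynomial time by following one branch of the derivation tree. Binary search with Plandowski's test therefore finds the first slot at which the first $m$ blocks differ, if there is one. We read this slot in the original programs. Then we either reject, or merge two classes and repeat the search. Block $m$ and the remainders are computed directly. Each call thus takes polynomial time per merge, plus polynomial time for its last search.
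\end{proof}

The degree of the polynomial given by this analysis is large, and we have not tried to reduce it.

\section{Application to XML Trees and Parsing}\label{sec:xml}

\subsection{Content Models}\label{sec:content}

A strongly deterministic expression \cite{KS07,GGM12} satisfies (D1)--(D3). A failure of (D1) or (D2) gives a prefix after which one letter can be matched at two positions of the expression. A failure of (D3) gives a prefix after which one letter can either continue a nonempty iteration or start the next. Such an expression is therefore a deterministic counting grammar with one definition.

\begin{corollary}
Equivalence of strongly deterministic regular expressions with binary counters is decidable in polynomial time.
\end{corollary}

Inclusion behaves differently. Kilpel\"ainen \cite{Kil11} proved it intractable for the expressions of XML Schema, and a reduction of the same kind works under strong determinism. Given positive integers $s_1,\dots,s_k$ and $s$, let $n=k+s$ and $D=a+b+c+d+e$. The inclusion
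\[
(b\,a^{s_1}+c)\cdots(b\,a^{s_k}+c)\;d\;e^{n}\ \subseteq\ D^{n}\,(a+b+c+e)\,D^*
\]
fails exactly when the letter $d$ can occur at position $n+1$, that is, when some of the $s_i$ sum to $s$. So inclusion is coNP-hard. For recursive grammars it is undecidable, even without counters \cite{Fri76}.

\subsection{Schemas with Cardinality Constraints}

We consider the structural part of schemas, without data types or interleaving. A \emph{schema} has finitely many types. A declaration $a[\tau]$ describes the trees whose root is named $a$ and whose sequence of subtrees matches the content model of $\tau$. A content model is an expression with counters over declarations. It may refer to nonrecursive named groups, which can be shared. One declaration describes the root of the document. A content model is strongly deterministic if it is so after its groups are expanded and each $a[\tau]$ is replaced by $a$.

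\begin{corollary}\label{cor:schema}
Equivalence of schemas with strongly deterministic content models is decidable in polynomial time. Types may be recursive, counters are in binary, and groups need not be expanded.
\end{corollary}

\begin{proof}
Write trees as well-nested words of opening and closing tags. Introduce a name $X_\tau$ for each type and a name for each group. Replace each $a[\tau]$ by $\langle a\rangle X_\tau\langle/a\rangle$, and remove the names that denote the empty set. Two schemas are equivalent exactly when the resulting counting grammars are.

It remains to check determinism. All words of $X_\tau$ are well nested, so $\ext(X_\tau)$ contains only opening tags. Hence the products in $\langle a\rangle X_\tau\langle/a\rangle$ are deterministic. Now let $E$ be a subexpression of a content model, read over element names, and let $\widehat E$ be its translation. The sets $\first(\widehat E)$ and $\ext(\widehat E)$ contain only opening tags. Reading the names of the top-level elements shows that $\langle a\rangle\in\first(\widehat E)$ implies $a\in\first(E)$. It also shows that $\langle a\rangle\in\ext(\widehat E)$ implies $a\in\ext(E)$, with or without $\eps$ removed from both languages. So (D1)--(D3) are inherited from the content models.
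\end{proof}

Some content models may instead be given as deterministic finite automata, since such an automaton is a deterministic grammar with one name per state. For a schema that obeys only weak determinism, it therefore suffices to convert the content models that are not strongly deterministic. The running time is then polynomial in the size of the schemas and of these automata. The automata themselves can be very large.

\subsection{LL(1) Grammars}

\begin{corollary}
Equivalence of LL(1) grammars, with $\eps$-rules allowed, is decidable in polynomial time.
\end{corollary}

\begin{proof}
Remove the useless nonterminals. Define each remaining nonterminal as the sum of its right-hand sides, with products bracketed to the right. Condition (D1) is part of the LL(1) condition, and (D3) is vacuous. For (D2), let $X\beta$ be a suffix of a right-hand side. Suppose that $u\in X$ and $a\in\first(X/u)\cap\first(\beta)$. Consider the predictive parser when $X\beta$ is on top of its stack and its remaining input starts with $ua$. On one valid input it must finish $X$ after $u$, and on another it must read $a$ inside $X$. One letter of lookahead cannot tell these inputs apart, which is a contradiction.
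\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Counting over strings}
Meyer and Stockmeyer \cite{MS72} showed that squaring makes equivalence of regular expressions require exponential space. Gelade, Martens and Neven \cite{GMN09} studied counters and interleaving in schema languages. Deterministic expressions without counters were characterized by Br\"uggemann-Klein and Wood \cite{BW98}, and our sets $\ext(L)$ are a variant of their ``followlast'' sets. Kilpel\"ainen and Tuhkanen \cite{KT07} showed how to test weak determinism in the presence of counters. The closest earlier result is the PSPACE bound of \cite{GGM12}, obtained from automata with counters. Colazzo, Ghelli and Sartiani \cite{CGS09} obtain polynomial inclusion tests, even with interleaving, when the larger type uses each letter at most once and counts only single letters. Our grammars may repeat letters and count compound expressions, but they have no interleaving.

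\paragraph{Counting over trees}
The logics of \cite{BGLS10,BL14} constrain the number of nodes along a path or in a whole tree. They address queries as well as schemas, and their decision procedures take exponential time. Corollary~\ref{cor:schema} concerns schemas alone. For them it gives a polynomial bound, and it allows nested counters on groups of elements. Martens, Neven and Schwentick \cite{MNS09} relate the complexity of schema problems to that of the corresponding problems on content models.

\paragraph{Deterministic grammars}
Korenjak and Hopcroft \cite{KH66} decided equivalence of simple grammars, which correspond to LL(1) grammars without $\eps$-rules. They introduced the method of splitting an equation along a shortest word. Rosenkrantz and Stearns \cite{RS70} proved decidability for LL($k$) grammars. S\'enizergues \cite{Sen01} proved it for all deterministic pushdown automata, using an algebra of deterministic series.

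Hirshfeld, Jerrum and Moller \cite{HJM96} obtained polynomial time for simple grammars by combining unique factorization into primes with compressed words; see also \cite{BCFR06}. We take the use of shortest words and of compression from this line of work, and the merging scheme from \cite{HK71}. With nullable symbols, factorization is no longer unique, as the identity $a^*(ba^*)^*=b^*(ab^*)^*$ shows. In our proof, ratios of edges replace prime factors, the procedure \Split{} keeps the number of edges polynomial, and Lemma~\ref{lem:ranges} handles binary upper bounds.

\section{Conclusion}\label{sec:conclusion}

Equivalence is decidable in polynomial time for grammars with recursion, optional parts and nested binary counters, as long as one letter of lookahead settles every choice. In particular, counting does not make the equivalence of strongly deterministic schemas intractable, although it does make their inclusion coNP-hard.

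We have not settled the case of arbitrary weakly deterministic content models. There a word may be divided into iterations in several ways, so the product formula of Lemma~\ref{lem:series} no longer applies. Whether equivalence remains polynomial for them is the natural next question.

\end{document}
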